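# A Counting Proof of the Sample Complexity of Collaborative Exploration in Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that share radio channels can blacklist the poor ones by voting. Dakdouk, Féraud, Varsier and Maillé (2020) proposed a multi-player bandit algorithm of this kind, and their main theorem bounds its stopping time. We prove that theorem with one pigeonhole count and one union bound. The proof needs no concentration inequality and does not track which players vote first. It removes the square-root term from the bound and improves the confidence level. It also covers disagreement between voters, which the published argument overlooks. Our constant is linear in the number $m$ of arms to be kept, and we show that this is necessary: with a constant independent of $m$, the theorem is false.

**Keywords:** Multi-player multi-armed bandits, sample complexity, voting

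## 1. Introduction

### 1.1. Background and Motivation

In the algorithm CBAIMPB of Dakdouk et al. (2020), randomly activated players look for $m$ good arms. Each player runs a subroutine $\mathcal A$ that has failure probability $\beta$ and needs $T_{\mathcal A}$ samples. For a target failure probability $\delta$, an arm is discarded when it has received $S=\lfloor\log\delta/\log\beta\rfloor$ votes.

Let $p^*$ be the $S$-th largest activation probability. The main theorem of that paper, its Theorem 2, states that the algorithm stops after $\mathcal O(B)$ samples, where

$$B=\frac1{p^*}\left(T_{\mathcal A}+\sqrt{\tfrac12\log\tfrac S\delta}\right),\tag{1}$$

with probability at least

$$(1-\delta)\big(1-I_{1-p^*}(T^*-T_{\mathcal A},\,1+T_{\mathcal A})\big)^S.\tag{2}$$

Here $I$ is the regularized incomplete beta function and $T^*$ is the number of samples.

Our proof rests on a deterministic observation. As long as $m+1$ arms survive, few votes have been cast against them, so few runs of the subroutine have ended. The $S$ fastest players must then have been silent during most time windows, and a union bound shows that this is unlikely.

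### 1.2. Related Work

The voting scheme and the confidence level (2) originate in Féraud et al. (2019), for one best arm and without collisions. Later work with random activations includes Dakdouk et al. (2021), on exploitation policies and regret; see also the survey of Boursier and Perchet (2022). We know of no proof of (1)–(2) other than the original one.

That proof selects the random set of the $S$ players who have sampled most, and applies Hoeffding's inequality to each of them. It then takes a union bound and compares this random set with the set of the $S$ most likely players. Two of its steps are not valid as written:

- Its inequality (12) omits the number of summands from Hoeffding's exponent.
- It treats the algorithm as finished once $S$ players have each drawn $T_{\mathcal A}$ samples, although these players may vote against different arms.

We use no result of that paper.

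Our two tools are standard. Hillel et al. (2013) point out that voters may disagree when several arms are nearly optimal, and they use the pigeonhole principle to find an arm with many votes in a different algorithm. Bounding a tail probability by summing over subsets of trials is folklore; see Linial and Luria (2014) for a refined form.

Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs.

## 2. The Exploration Problem with Randomly Active Players

There are $N$ players and $K$ arms, and $1\le m<K$. In each time slot, player $n$ is active with probability $p_n>0$, independently across players and slots. An active player pulls an arm $k$. She observes a Bernoulli reward of mean $\theta_k$ if she is alone on that arm, and $0$ otherwise.

We take $1\le S\le N$, as the definition of $p^*$ requires. Let $\mathcal N_S$ be a set of $S$ players with the largest $p_n$, so that $p^*=\min_{n\in\mathcal N_S}p_n$.

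**Definition 1 (Sample Complexity).** *The sample complexity $\tau$ is the number of time slots until the algorithm stops.*

This is the clock of the original proof, in which player $n$ draws $\mathrm{Bin}(T^*,p_n)$ samples. Remark 1 converts slots into individual pulls.

As in that proof, we treat $T^*$ in (2) as a deterministic horizon $t$. For integers $t>T_{\mathcal A}$, the usual formula for the binomial distribution function gives

$$F(t):=\mathbb P\big(\mathrm{Bin}(t,p^*)>T_{\mathcal A}\big)=1-I_{1-p^*}(t-T_{\mathcal A},\,1+T_{\mathcal A}).$$

Thus (2) equals $(1-\delta)F(t)^S$. Since $F$ is nondecreasing, a guarantee with $T^*=t$ covers all smaller values of $T^*$.

## 3. Collaborative Identification by Votes

### 3.1. Communication Protocol

Activation rates, votes and eliminations pass through a gateway. Following the original analysis, we account for communication separately from sampling. On the clock of Definition 1, every activation feeds the subroutine and messages take no time.

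This convention is necessary. Retransmission times are unbounded as $\max_k\theta_k\to0$, whereas (1) does not depend on the means when the subroutine has a fixed design.

### 3.2. ArmSelection Subroutine

**Definition 2 (Run).** *A run is one execution of $\mathcal A$ by one player. It lasts at most $T_{\mathcal A}$ of her activations. By its end, it has voted against all but at most $m$ of the surviving arms.*

As in the original theorem, $T_{\mathcal A}$ is a fixed positive integer. Our upper bound uses no other property of $\mathcal A$, not even uniform sampling.

An example is Direct (Kalyanakrishnan and Stone, 2010). With accuracy $\epsilon'\le1$, it draws $\lceil2\epsilon'^{-2}\log(K/\beta)\rceil$ samples per arm and keeps the $m$ empirically best arms. We break ties uniformly at random. To offset collisions, for a target accuracy $\epsilon\in(0,1]$, player $n$ uses

$$\epsilon'_n=\epsilon\prod_{n'\ne n}(1-p_{n'}/K).$$

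### 3.3. The Algorithm CBAIMPB

- Each player performs runs one after another. After each restart she votes as a new player.
- The gateway removes an arm when the arm has received $S$ votes.
- The algorithm stops when only $m$ arms survive.

The first rule is the one given in the text of Section 3.3 of Dakdouk et al. (2020). Their pseudocode stores only one bit per player and arm, which could be read as ignoring repeated votes. Proposition 2(ii) shows that their theorem is false under that reading.

## 4. Analysis of the Algorithm

Theorem 1 gives the sample complexity for any subroutine, and Corollary 1 specializes it to Direct.

**Theorem 1 (Sample Complexity).** *Let $b\ge3/p^*$ be an integer and let $t=4(m+2)T_{\mathcal A}\,b$. Then*

$$\mathbb P(\tau>t)\le(1-p^*)^{St/2},\tag{3}$$

$$\mathbb P(\tau\le t)\ge F(t)\ge(1-\delta)F(t)^S.\tag{4}$$

*In particular, with probability at least (2), CBAIMPB stops within*

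$$\frac{16(m+2)\,T_{\mathcal A}}{p^*}\le16(m+2)\,B\quad\text{slots.}$$

**Corollary 1.** *If $T_{\mathcal A}\ge\log(1/\beta)$, the last bound holds with probability at least $1-\delta$, which is at least (2) for every value of $T^*$. In particular, with Direct and with probability at least $1-\delta$,*

$$\tau\le\frac{64(m+2)}{p^*}\,\frac{K}{{\epsilon'_{n^\dagger}}^2}\log\frac K\beta,\qquad n^\dagger=\operatorname*{argmin}_n p_n.$$

If the accuracies are recomputed after eliminations, $\epsilon'_{n^\dagger}$ stands for the smallest accuracy used.

The original statement does not say what its implied constant depends on. Its proof shows no factor $m$ because it studies a different time: the first slot $\sigma$ by which $S$ players have each drawn $T_{\mathcal A}$ samples. For $\sigma$, the printed bound follows from independence alone, with constant $1$.

**Proposition 1.** *For every integer $t>T_{\mathcal A}$, and in particular for $t=\lceil B\rceil$, we have $\mathbb P(\sigma\le t)\ge F(t)^S$.*

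If all runs keep the same $m$ arms, then $\tau\le\sigma$ and the factor $m$ disappears. In general it cannot be removed.

**Proposition 2 (Sharpness).** *Use Direct with $N=S$, $K=m+1$, $\beta=1/2$, $\delta=2^{-S}$, $\epsilon=1/S$ and all $\theta_k=1/2$. Give all players the same rate $p$, sufficiently small in terms of the other parameters. Let $t=\lceil CB\rceil$ with $C\ge2$. As $S\to\infty$, we have $(1-\delta)F(t)^S\to1$, whereas $\mathbb P(\tau\le t)\to0$ in each of the following cases:*

*(i) $m=S$ and $C\le m/30$;*

*(ii) $m=1$, $C$ is fixed, and repeated votes of one player against one arm are ignored.*

By (i), the dependence on $m$ in Theorem 1 is optimal up to a numerical factor.

**Remark 1 (Pulls).** Let $\Lambda=\sum_np_n$, and let $Y$ be the number of pulls in the $t$ slots of Theorem 1. Since $\mathbb E\,2^Y\le e^{\Lambda t}$, Markov's inequality gives

$$\mathbb P(Y>3\Lambda t)\le(e/8)^{\Lambda t}\le e^{-Sp^*t}.$$

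So when $\Lambda\le1$, as in the original exploration experiments, the number of pulls has a bound of the same order. For large $\Lambda$, (1) cannot bound the pulls. With Direct, $\beta=1/2$ and all $p_n=1$, at least $ST_{\mathcal A}$ pulls are needed, while $B=\mathcal O(T_{\mathcal A}+\sqrt S)$.

**Remark 2 (Communication Cost).** The other theorem of Dakdouk et al. (2020), which we do not use, bounds the attempts needed to deliver $\alpha$ messages with success probability $\mu$ by

$$\alpha\left\lceil1+\frac{\log((1-\eta/\alpha)/\mu)}{\log(1-\mu)}\right\rceil.$$

This is negative when $\mu=1/4$ and $\eta/\alpha\le1/2$, so it needs correcting. If each attempt succeeds with conditional probability at least $\mu$, a message needs more than $j$ attempts with probability at most $(1-\mu)^j$. By a union bound, $\alpha\lceil\log(\eta/\alpha)/\log(1-\mu)\rceil$ attempts suffice with probability at least $1-\eta$.

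## 5. Conclusions and Perspectives

The sample complexity of CBAIMPB follows from counting the votes against $m+1$ surviving arms and the silent windows of $S$ fixed players. The count holds for every reward sequence, so collisions require no separate treatment.

Like the original theorem, ours concerns termination and makes no claim about the quality of the returned arms. A natural next step is to combine it with an error analysis that handles the dependence between votes caused by collisions.

## Appendix A. Proofs

Section A.1 is the entire proof of the main theorem and does not depend on the later sections.

### A.1. Proof of Theorem 1

**Proof** Put $r=(m+2)T_{\mathcal A}$, so that $t=4rb$.

*Counting votes.* Suppose that $\tau>t$, and choose $m+1$ arms that survive slot $t$. Every completed run has voted against one of them, and each of them has at most $S-1$ votes. Hence at most $(m+1)(S-1)$ runs are complete. Each player has at most one unfinished run. The players of $\mathcal N_S$ have therefore started at most $(m+2)S$ runs, and have been active at most $rS$ times in total.

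*Counting silent windows.* For each player of $\mathcal N_S$, cut the $t$ slots into $4r$ windows of length $b$. Call a window silent if its player is never active in it. These $4rS$ windows are silent independently, each with probability at most

$$q=(1-p^*)^b\le e^{-3}<1/16.$$

If $\tau>t$, some set of $3rS$ windows is entirely silent. There are at most $2^{4rS}$ such sets, so

$$\mathbb P(\tau>t)\le2^{4rS}q^{3rS}=(16q)^{rS}q^{2rS}\le q^{2rS}=(1-p^*)^{St/2}.$$

This is (3).

If $S\ge2$, this bound is at most $(1-p^*)^t=\mathbb P(\mathrm{Bin}(t,p^*)=0)\le1-F(t)$. If $S=1$, the vote count shows that no run is complete when $\tau>t$. The player of rate $p^*$ has then been active at most $T_{\mathcal A}$ times, an event of probability $1-F(t)$. This proves (4).

For the last claim, take $b=\lceil3/p^*\rceil\le4/p^*$. ■

### A.2. Proof of Corollary 1

**Proof** We have $p^*t\ge36T_{\mathcal A}\ge4\log(1/\beta)$. Thus (3) gives

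$$\mathbb P(\tau>t)\le e^{-Sp^*t/2}\le\beta^{2S}\le\beta^{S+1}<\delta.$$

The accuracy $\epsilon'_n$ is proportional to $1/(1-p_n/K)$, so it is smallest at $n^\dagger$. For Direct we may therefore take $T_{\mathcal A}=K\lceil2(\epsilon'_{n^\dagger})^{-2}\log(K/\beta)\rceil$. This lies between $\log(1/\beta)$ and $4K(\epsilon'_{n^\dagger})^{-2}\log(K/\beta)$. ■

### A.3. Proof of Proposition 1

**Proof** By slot $t$, each player of $\mathcal N_S$ has more than $T_{\mathcal A}$ activations with probability at least $F(t)$. These $S$ events are independent, and together they imply $\sigma\le t$. ■

This product also appears at the end of the original proof. The observation here is that it suffices by itself.

### A.4. Proof of Proposition 2

**Proof** Since $K=m+1$, the first elimination stops the algorithm. Until then, every run has the same length $a=T_{\mathcal A}\ge\epsilon^{-2}=S^2$ and casts one vote. We let the players continue their runs on all $K$ arms after $\tau$, which does not change $\tau$.

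Since $\sqrt{\frac12\log(S/\delta)}\le\sqrt S\le a$, we have $2a\le tp\le3Ca$. By Chebyshev's inequality,

$$\mathbb P\big(|\mathrm{Bin}(t,p)-tp|\ge tp/2\big)\le\frac4{tp}\le\frac2{S^2}.$$

It follows that $F(t)\ge1-2/S^2$, and so $(1-\delta)F(t)^S\to1$. It also follows that, with probability at least $1-2/S$, every player completes at most $5C$ runs by slot $t$.

The probability that one of the first $t$ slots has two active players is at most $tS^2p^2\le3CaS^2p$. The length $a$ stays bounded as $p\to0$, so this is at most $1/S$ for small enough $p$.

Now condition on any activation pattern up to slot $t$ with at most $5C$ completed runs per player and no simultaneous activations. Such patterns have total probability at least $1-3/S$. The completed runs use disjoint, collision-free samples of identical arms. Their votes are therefore independent and uniform on the $K$ arms.

In case (i), there are $R\le5CS$ votes. The probability that some arm receives $S$ of them is at most

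$$K\binom RSK^{-S}\le K\left(\frac{5eC}K\right)^S\le(S+1)2^{-S}\longrightarrow0.$$

In case (ii), an arm is removed only if all $S$ players vote against it. Each player independently avoids voting against a given arm with probability at least $2^{-5C}$. The probability of stopping by slot $t$ is thus at most $2(1-2^{-5C})^S$, which tends to $0$. ■
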